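\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\ows}{\mathcal{OWS}}
\newcommand{\KR}{\mathcal{KR}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Inv}{\mathsf{Inv}}
\newcommand{\Walk}{\mathsf{Walk}}

\title{One-Way Functions and the Sample Complexity\\ of Efficient Private Learning}
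\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A concept class that is online learnable with a constant number of mistakes is privately PAC learnable from a constant number of samples. Bun (NeurIPS 2020) asked whether the conversion from online to private learning can preserve computational efficiency. We show that, for constant mistake bounds and on average over samplable instances, it fails to do so exactly when infinitely-often one-way functions exist. If they exist, then for every $\eta>0$ some class over $\bits^d$ is efficiently learnable with \emph{one} mistake, yet every polynomial-time approximate-private learner for it needs $d^{1/2-\eta}$ samples. If they do not, constantly many samples always suffice in polynomial time.

We also determine how far the sample complexity can be lowered in Bun's separation, which goes in the opposite direction. Given an exponentially secure pseudorandom generator, efficient pure-private learning of the class used there takes $\Theta(d)$ samples, while a sparser class achieves the separation with any superlogarithmic number.
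\end{abstract}

\section{Introduction}

Data about people is costly to collect, so it matters how many extra examples a learner must pay for differential privacy~\cite{DMNS06}. In the private PAC model~\cite{KLNRS11}, the answer is tied to Littlestone's mistake-bound model of online learning~\cite{Lit87}.

\begin{theorem}[Informal~\cite{ALMM19,BLM20,MY26}]\label{thm:known}
If the optimal mistake bound for $\cC$ is $M$, then the sample complexity of learning $\cC$ with approximate differential privacy lies between $\Omega(\log^* M)$ and $O(M\log M)$.
\end{theorem}

The upper bound does not depend on the length $d$ of an example, but it says nothing about running time. Bun~\cite{Bun20} studied what remains of this connection for polynomial-time learners. He proved that if one-way functions exist, then Blum's class $\ows$ of one-way sequences~\cite{Blum94} has an efficient pure-private learner and no efficient online learner. He also examined the \emph{uniform} model, where the number of samples may not grow with $d$. In that model he ruled out efficient pure-private learning of every infinite class, and noted that approximate privacy escapes this obstacle for point functions. He then asked whether the upper bound in Theorem~\ref{thm:known} has an efficient version.

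Bun, Cohen, and Desai~\cite{BCD24} answered negatively under assumptions comparable to indistinguishability obfuscation. Their class has a mistake bound that grows with $d$, so it does not address the uniform model. We identify the exact assumption needed there.

\begin{theorem}[Informal]\label{thm:main}
\leavevmode
\begin{enumerate}
\item If one-way functions exist, then for every $\eta>0$ there is a class over $\bits^d$ that is efficiently online learnable with one mistake, but for which every efficient approximate-private learner needs $d^{1/2-\eta}$ samples. This holds on average over an efficiently samplable family of instances.
\item If infinitely-often one-way functions do not exist, then every class that is efficiently online learnable with $O(1)$ mistakes is efficiently privately learnable from $O(1)$ samples, on average over any efficiently samplable family of instances.
\end{enumerate}
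\end{theorem}

Hypotheses are arbitrary circuits in both parts, and privacy is required on all inputs. The first part extends Bun's impossibility result to approximate privacy for a class whose concepts, like point functions, are pairwise disjoint. In particular, no function of $M$ can replace $O(M\log M)$ in an efficient version of Theorem~\ref{thm:known}. The two parts together characterize one-way functions (Corollary~\ref{cor:equiv}). They also give a dichotomy: if efficiency ever forces superconstantly many samples in this setting, then it can force nearly $\sqrt d$.

Our other results concern the separation in~\cite{Bun20} itself. It is stated there with $O(\sqrt d)$ pure-private samples, while the reduction of Gonen, Hazan, and Moran~\cite{GHM19} excludes a separation with $O(\log d)$.

\begin{theorem}[Informal]\label{thm:pure}
Every efficient pure-private learner for $\ows_d$ needs $\omega(\sqrt d\log d)$ samples. If the underlying pseudorandom generator is exponentially secure, then $\Theta(d)$ samples are necessary and sufficient. Under that assumption, for every $m(d)=\omega(\log d)$ there is another class with an efficient $O(m)$-sample pure-private learner and no efficient online learner.
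\end{theorem}

Thus $\log d$ is the exact threshold for the separation. Theorem~\ref{thm:pure} also shows that the $\sqrt d$ in~\cite[Theorem 16]{Bun20} should read $d$. This correction does not affect that paper's separation.

\paragraph{Proof idea of Theorem~\ref{thm:main}.}
For the lower bound, an example holds one of two keys at each of $N$ positions. At a ``live'' position only one of the two keys exists, and a label tells which one. A single positive example therefore teaches the whole concept. However, an efficient learner cannot tell whether a key that it has not seen exists. It must keep working when all the keys exist, and then its hypothesis can be traced to its sample as in a fingerprinting code~\cite{Tardos03,BUV14}.

For the converse, the starting point is the argument of Bun, Livni, and Moran~\cite{BLM20}: two runs of an online learner either compute the same function, or disagree at a point that forces one more mistake. An efficient algorithm has trouble with both cases. A point of disagreement may be hard to find, and two descriptions of the same function may each expose private data. We deal with both by a random walk on runs of the online learner, which we can simulate when one-way functions do not exist. The walk may take exponential time to mix, but an entropy argument shows that it forgets its \emph{first step} in polynomial time. If it ever leaves the runs that are consistent with the target, then its path reveals a way to force one more mistake, however long that path is.

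\section{Preliminaries}

A concept class is a sequence $\cC=\{\cC_d\}$, where $\cC_d$ is a set of functions $\bits^d\to\bits$. All algorithms receive $1^d$, and \emph{efficient} means running in time $\poly(d)$ on every input. Sample sizes are efficiently computable functions of $d$. We write $\TV$ for total variation distance.

\subsection{PAC Learning}

A hypothesis is a Boolean circuit $h$. Its loss on a distribution $\cD$ of labeled examples is $\loss_\cD(h)=\Pr_{(x,y)\sim\cD}[h(x)\ne y]$. Call $\cD$ \emph{realizable} if some $c\in\cC_d$ has loss zero. An $(\alpha,\beta)$-PAC learner, given $n$ independent draws from any realizable $\cD$, attains loss at most $\alpha$ with probability at least $1-\beta$.

\begin{definition}
A \emph{prior} for $\cC$ is a pair of efficient randomized algorithms. The first samples an instance $\theta$. The second, given $\theta$, samples a labeled example from a distribution $\cD_\theta$. We require $\cD_\theta$ to be realizable with probability $1-o(1)$ over $\theta$. The \emph{average loss} of a learner $L$ is $\E[\loss_{\cD_\theta}(L(S))]$, over $\theta$, the sample $S\sim\cD_\theta^n$, and the coins of $L$.
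\end{definition}

The learner may depend on the prior but does not see $\theta$. An $(\alpha,\beta)$-PAC learner has average loss at most $\alpha+\beta+o(1)$ on every prior.

\subsection{Online Learning}

An online learner receives points one at a time, and predicts the label of each before seeing it. It has \emph{mistake bound} $M$ if it errs at most $M$ times on every sequence labeled by a concept in $\cC_d$. As in~\cite{Bun20}, mistake-bound learners are deterministic. An efficient one has a polynomial mistake bound and uses polynomial time per round.

\subsection{Differential Privacy}

An algorithm $L$ is \emph{$(\eps,\delta)$-private} if $\Pr[L(S)\in T]\le e^\eps\Pr[L(S')\in T]+\delta$ for every event $T$ and all $S,S'$ differing in one entry, whether or not they are realizable. Privacy is \emph{pure} when $\delta=0$. We use the following tools, ignoring finite-precision issues (see~\cite{BV18}).

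\begin{lemma}[Exponential Mechanism~\cite{MT07}]\label{lem:em}
Suppose that for each $r\in\mathcal R$, changing one entry of $S$ changes $q(S,r)$ by at most $1$. Sampling $r$ with probability proportional to $e^{\eps q(S,r)/2}$ is $(\eps,0)$-private. With probability at least $1-\beta$, the resulting score is within $2\ln(|\mathcal R|/\beta)/\eps$ of the maximum.
\end{lemma}

\begin{lemma}[Selection~\cite{KLNRS11}]\label{lem:select}
Given $J$ hypotheses and $O(\log(J/\gamma)/\gamma^2)$ samples, an efficient $(1,0)$-private algorithm selects a hypothesis whose expected loss is within $\gamma$ of the best of the $J$.
\end{lemma}

\begin{lemma}[Stable Histogram, e.g.,~\cite{BNS16}]\label{lem:hist}
There is an efficient $(1,\delta)$-private algorithm that outputs a subset of its input strings. Any fixed string occurring at least $C\log(2/\gamma\delta)$ times is included with probability at least $1-\gamma$, where $C$ is an absolute constant.
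\end{lemma}

\subsection{One-Way Functions}

One-way functions yield a pseudorandom generator $G:\bits^\lambda\to\bits^{2\lambda}$~\cite{HILL99}. The same holds for \emph{infinitely-often} security, which only excludes efficient attacks having inverse-polynomial advantage at all large input lengths. In the absence of such functions, one can sample from conditional distributions.

\begin{lemma}[\cite{IL89}]\label{lem:inv}
Suppose infinitely-often one-way functions do not exist. For every efficiently samplable pair $(A,B)$ and every constant $C$, there is an efficient randomized algorithm $\Inv$ such that $\TV\big((A,B),(\Inv(B),B)\big)\le d^{-C}$ for all large $d$.
\end{lemma}

\section{Learnability of Key Rings}

\subsection{Key Rings}

Fix $\eta\in(0,1/2)$. Let $\lambda=\lceil d^\eta\rceil$ and $N=\lfloor d/9\lambda\rfloor$, and let $G:\bits^\lambda\to\bits^{2\lambda}$ be a pseudorandom generator. A \emph{key} for a string is a preimage of it under $G$.

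A \emph{board} is a list $\Gamma=(t_j,y_{j,0},y_{j,1})_{j\in[N]}$ of strings in $\bits^{2\lambda}$. Position $j$ is \emph{live} if $t_j$ has a key. The board is \emph{admissible} if for each live $j$ there is exactly one bit $b_j$ such that $y_{j,b_j}$ has a key. A \emph{key ring for $\Gamma$ at position $v$} is a tuple
\[
\big(\Gamma,\ v,\ \kappa_v,\ (a_j,\kappa_j)_{j\ne v}\big)
\quad\text{with}\quad G(\kappa_v)=t_v
\quad\text{and}\quad G(\kappa_j)=y_{j,a_j}\ \text{ for all }j\ne v,
\]
where the $a_j$ are bits. Such a tuple fits in $9\lambda N\le d$ bits. We fix an encoding under which $0^d$ is not a key ring. Note that key rings are easy to recognize, and that they exist only at live positions.

The class $\KR_d$ contains, for each admissible board $\Gamma$, the concept
\[
c_\Gamma(x)=\begin{cases}1&\text{if $x$ is a key ring for $\Gamma$ at a position $v$ with $b_v=1$,}\\0&\text{otherwise.}\end{cases}
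\]
These concepts have polynomial-size circuits and pairwise disjoint supports.

\begin{proposition}\label{prop:online}
$\KR$ has an efficient online learner with mistake bound $1$.
\end{proposition}

\begin{proof}
Predict $0$ until the first mistake. That example is a key ring for the target board $\Gamma$ at some position $v$ with $b_v=1$. Store its bits $a_j$ and set $a_v=1$. Admissibility gives $a_j=b_j$ at every live position. From now on, predict $a_u$ on key rings for $\Gamma$ at position $u$, and predict $0$ elsewhere. This rule is exactly $c_\Gamma$.
\end{proof}

The same learner handles the union of the $\KR_d$ over all $d$. Without a time bound, private learning is also easy: release $\Gamma$ using Lemma~\ref{lem:hist}, and find the $b_j$ by exhaustive search.

\subsection{A Hard Prior}

An instance $\theta$ is sampled as follows.
\begin{enumerate}
\item Independently declare each position \emph{fixed} with probability $7/8$, and \emph{free} otherwise. For fixed $j$, choose $p_j$ uniformly from $\bits$. For free $j$, let $p_j=\sin^2\varphi_j$, with $\varphi_j$ uniform in $[0,\pi/2]$.
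\item Choose $3N$ uniform seeds, and let $\Gamma$ consist of their images under $G$.
\item \emph{Seal} the board: replace $t_j$ for each free $j$, and $y_{j,1-p_j}$ for each fixed $j$, by independent uniform strings.
\end{enumerate}
Write $x(v,a)$ for the key ring at position $v$ with bits $(a_j)_{j\ne v}$ that is built from the seeds in Step~2. To sample from $\cD_\theta$, choose $v\in[N]$ uniformly, and choose independent bits $a_j$ with means $p_j$. Output $(x(v,a),p_v)$ if $v$ is fixed, and $(0^d,0)$ if $v$ is free. This never uses the seed of a replaced string.

Except with probability $N2^{-\lambda}$, none of the $N$ replacement strings has a key. In that case the live positions are the fixed ones, $\Gamma$ is admissible, and $c_\Gamma$ realizes $\cD_\theta$. Computing the $p_j$ to $d$ bits makes the sampler efficient and changes all probabilities below negligibly. So this is a prior for $\KR$.

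\subsection{Privately Learning $\KR_d$}

\begin{theorem}\label{thm:lower}
Let $L$ be an efficient $(1,\frac1{20n})$-private learner using $n\le d^{1/2-\eta}$ samples. Then its average loss on the above prior exceeds $1/4$ for all large $d$. If $G$ is only infinitely-often secure, this holds for infinitely many $d$.
\end{theorem}

\begin{proof}
Consider the \emph{unsealed} experiment, in which Step~3 is skipped. Given $N$ strings that are either uniform or outputs of $G$, a distinguisher can place them in the locations named in Step~3, draw $n+1$ examples, run $L$ on the first $n$, and test its hypothesis on the last. Its advantage is the difference between the sealed and unsealed average losses. It therefore suffices to show that the unsealed average loss has limit inferior greater than $1/4$. Suppose instead that it is at most $1/4+o(1)$ along an infinite sequence of $d$. The rest of the proof takes place in the unsealed experiment, where $x(v,a)$ is a key ring for every $v$ and $a$.

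Let $(v_i,a^i)$ be the choices behind the $i$th example of $S$, and let $V=[N]\setminus\{v_1,\dots,v_n\}$. Let $h=L(S)$, draw one more vector $a^0$ with means $p_j$, and set $g_v=h(x(v,a^0))$. For $i\in[n]$ and free $v$, define
\[
s_{i,v}=\frac{a^i_v-p_v}{\sqrt{p_v(1-p_v)}},\qquad Z_i=\sum_{v\in V\text{ free}}g_v\,s_{i,v}.
\]
We bound $\sum_i\E[Z_i]$ from below using accuracy, and from above using privacy.

\medskip
Condition on $v_1,\dots,v_n$, and let $v\in V$. The unsealed board is independent of Step~1, no example was drawn at position $v$, and $x(v,a^0)$ omits $a^0_v$. Hence the type of $v$ and the value $p_v$ influence $g_v$ only through the column $u=(a^1_v,\dots,a^n_v)$. Let $F_v(u)$ be the expectation of $g_v$ given this column, and let $\Delta_v=F_v(1^n)-F_v(0^n)$. Then
\[
\Pr[v\text{ is fixed and }g_v\ne p_v]=\tfrac7{16}(1-\Delta_v).
\]
The average loss is at least $1/N$ times the expected sum of these probabilities over $v\in V$. Since $|V|\ge N-n=(1-o(1))N$, we get
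\begin{equation}\label{eq:delta}
\E\sum_{v\in V}\Delta_v\ge\big(\tfrac37-o(1)\big)N.
\end{equation}
Let $f(\varphi)$ be the expectation of $F_v(u)$ when the $u_i$ are independent with mean $p=\sin^2\varphi$. Since $dp/d\varphi=2\sqrt{p(1-p)}$, differentiating the product measure gives
\[
f'(\varphi)=2\,\E\Big[F_v(u)\sum_{i=1}^n\frac{u_i-p}{\sqrt{p(1-p)}}\Big].
\]
The integral of $f'$ over $[0,\pi/2]$ is $\Delta_v$, so $\E[g_v\sum_i s_{i,v}\mid v\text{ free}]=\Delta_v/\pi$. Removing the conditioning and applying~\eqref{eq:delta}, for large $d$ we have
\begin{equation}\label{eq:complete}
\sum_{i=1}^n\E[Z_i]\ge\Big(\frac{3}{56\pi}-o(1)\Big)N\ge\frac N{60}.
\end{equation}

\medskip
Now define $Z_i'$ in the same way as $Z_i$, but with $L$ run on the sample whose $i$th example is replaced by $(0^d,0)$. Let $W_i=\sum_{v\text{ free}}|s_{i,v}|$, so that $|Z_i|\le W_i$. Fix everything except the coins of $L$, and integrate the privacy inequality for the events $\{Z_i>t\}$ over $t\in[0,W_i]$. Taking expectations gives
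\[
\E[Z_i]\le e\,\E|Z_i'|+\frac{\E[W_i]}{20n}.
\]
The hypothesis in $Z_i'$ is computed without $a^i$. Given everything else, the $s_{i,v}$ are independent with mean $0$ and variance $1$. Thus $\E|Z_i'|\le\sqrt N$ and $\E[W_i]\le N/8$. Since $n=o(\sqrt N)$,
\[
\sum_{i=1}^n\E[Z_i]\le en\sqrt N+\frac N{160}=\Big(\frac1{160}+o(1)\Big)N,
\]
which contradicts~\eqref{eq:complete}.
\end{proof}

\begin{remark}
The requirement on $\delta$ is optimal up to a constant factor. Running the learner of Proposition~\ref{prop:online} on a random subsample of constant size is $(0,O(1/n))$-private.
\end{remark}

\subsection{Comparison to~\cite{BZ16,BCD24}}

Bun and Zhandry~\cite{BZ16} separated efficient PAC learning from efficient private learning using order-revealing encryption, and~\cite{BCD24} strengthened their construction to make the class online learnable. These results exclude every polynomial sample size. Theorem~\ref{thm:lower} excludes only a fixed polynomial, but it has the smallest possible nonzero mistake bound and, as we show next, the weakest possible assumption for an average-case result.

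The earlier lower bounds from one-way functions that we know of restrict the learner's output. Beimel, Kasiviswanathan, and Nissim~\cite{BKN10} treat proper pure-private learners, and~\cite[Section 5]{BZ16} treats learners that must output a prescribed representation. We borrow from~\cite{BKN10} the idea of running a private learner on data that only looks realizable. Having two keys per position of a fingerprinting code is a standard device in traitor tracing~\cite{BN08}, which Ullman~\cite{Ullman13} applied to private query release. The strings $t_j$ are what turn it into a concept class. They eliminate every example on which two key rings would predict differently, and an efficient learner cannot detect that those examples are missing.

\section{Learnability without One-Way Functions}

\begin{theorem}\label{thm:upper}
Suppose infinitely-often one-way functions do not exist. Let $\cC$ have an efficient online learner with constant mistake bound $M$. For every prior for $\cC$ and all constants $\alpha,\delta\in(0,1/2)$, there is an efficient $(1,\delta)$-private learner that uses $O_{M,\alpha}(\log(1/\delta))$ samples and has average loss at most $\alpha$ for all large $d$.
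\end{theorem}

We assume the hypotheses of the theorem until its proof is complete.

\subsection{Transcripts}

For a sequence $z$ of labeled examples, let $h_z$ be the prediction rule of the online learner after it has seen $z$. By imposing a clock, we may assume that $h_z$ is efficiently computable even for unrealizable $z$. Call $z$ a \emph{transcript} if the learner errs on each of its examples when they are presented in order. For any point $x$, appending $(x,1-h_z(x))$ gives a longer transcript, denoted $z\circ x$.

A function \emph{agrees with} $z$ if it reproduces all the labels in $z$. A transcript is \emph{valid} for $c$ if $c$ agrees with it. If $z$ is valid and $h_z(x)\ne c(x)$, then $z\circ x$ is valid. No transcript of length $M+1$ is valid for any $c\in\cC_d$.

Two transcripts of equal length are \emph{compatible}, written $z\sim z'$, if $h_z$ agrees with $z'$ and $h_{z'}$ agrees with $z$. This relation is symmetric and easy to test, but it need not be transitive. The next lemma compensates for that. It is essential that the size of its list does not depend on $t$.

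\begin{lemma}\label{lem:path}
Given a path $z_0\sim z_1\sim\dots\sim z_t$ of transcripts of length $k$, one can efficiently list at most $k+2$ transcripts of length $k+1$ with the following property. For every $c$ such that $z_0$ is valid and $z_t$ is not, some listed transcript is valid.
\end{lemma}

\begin{proof}
If $t=0$, the empty list works. Otherwise let $j$ be the largest index such that $h_{z_0}$ agrees with $z_j$. It exists because $z_0\sim z_1$. List $z_0\circ x$ for each of the $k$ points $x$ of $z_j$. If $j<t$, then $h_{z_j}$ agrees with $z_{j+1}$ and $h_{z_0}$ does not. So $z_{j+1}$ contains a point $x^*$ with $h_{z_0}(x^*)\ne h_{z_j}(x^*)$, and we also list $z_0\circ x^*$ and $z_j\circ x^*$.

Suppose $z_0$ is valid and $z_t$ is not. If $z_j$ is invalid, it contains an example $(x,y)$ with $c(x)\ne y=h_{z_0}(x)$, and $z_0\circ x$ is valid. If $z_j$ is valid, then $j<t$. One of $h_{z_0},h_{z_j}$ errs at $x^*$, so one of the last two transcripts is valid.
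\end{proof}

\subsection{A Walk that Forgets Its First Step}

The entropy argument below comes from the study of harmonic functions of random walks~\cite{KV83,BDKY15}.

\begin{lemma}\label{lem:walk}
Let $(Z,Z')$ be an exchangeable, efficiently samplable pair of transcripts of length $k\le M$. There is an efficient randomized algorithm $\Walk$ that, given $z$, outputs a path of compatible transcripts starting at $z$, such that the law $W_z$ of its endpoint satisfies
\[
\E\big[\I[Z\sim Z']\cdot\TV(W_Z,W_{Z'})\big]=O(d^{-3/2}).
\]
\end{lemma}

\begin{proof}
Define a Markov chain $K$ as follows. From $z$, propose a draw $z'$ from the law of $Z'$ given $Z=z$. Move there if $z\sim z'$, and stay at $z$ otherwise. The pair is exchangeable and compatibility is symmetric, so the law of $Z$ is stationary. Let $Z_0,Z_1,\dots$ be the stationary chain, and let $H_t=H(Z_t\mid Z_0)$ denote conditional entropy. By the Markov property and stationarity,
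\[
\E\big[\mathrm{KL}\big(K^t(Z_1,\cdot)\,\|\,K^{t+1}(Z_0,\cdot)\big)\big]
=H(Z_{t+1}\mid Z_0)-H(Z_{t+1}\mid Z_0,Z_1)=H_{t+1}-H_t .
\]
Let $T=d^4$. The sum of these terms over $0\le t<T$ is $H_T\le k(d+1)$.

Put $W^*_z=\frac1T\sum_{t<T}K^t(z,\cdot)$. This is within distance $1/T$ of $\frac1T\sum_{t<T}K^{t+1}(z,\cdot)$. The inequalities of Pinsker and Jensen therefore give
\[
\E\big[\I[Z\sim Z']\cdot\TV(W^*_Z,W^*_{Z'})\big]
=\E\big[\TV(W^*_{Z_0},W^*_{Z_1})\big]
\le\sqrt{\frac{k(d+1)}T}+\frac1T .
\]
The algorithm $\Walk$ picks $t<T$ uniformly, simulates $t$ steps, and records the accepted moves. It obtains its proposals from Lemma~\ref{lem:inv} with error $d^{-6}$, rejecting any that is not a compatible transcript. Couple the simulation with the exact chain until they first differ. Each state of the exact chain has the law of $Z$, so each step contributes probability at most $d^{-6}$. Hence $\E[\TV(W_Z,W_Z^*)]\le d^{-2}$, and the triangle inequality finishes the proof.
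\end{proof}

\subsection{Rounding with Shared Randomness}

Next we turn nearby distributions into identical outputs. Bun et al.~\cite{BGH23} showed that such correlated sampling is tractable when functions can be inverted. We can afford to lose a factor of the output length, which allows a short direct proof.

\begin{lemma}\label{lem:round}
Let $(Z,Y)$ be efficiently samplable, with $Y\in\bits^\ell$ and $\ell=O(d)$. Let $W_z$ be the law of $Y$ given $Z=z$, and let $\rho$ be independent and uniform in $[0,1]^\ell$. There are a function $R^*$ and an efficient randomized algorithm $R$, which reads $d$ bits of each $\rho_i$, such that
\begin{enumerate}
\item $R^*(z,\rho)$ has law $W_z$,
\item $\Pr[R^*(z,\rho)\ne R^*(z',\rho)]\le4\ell\cdot\TV(W_z,W_{z'})$, and
\item $\Pr[R(Z,\rho)\ne R^*(Z,\rho)]=o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $W_z(u)$ for the probability of a prefix $u$, and $W_z(1\mid u)$ for the conditional probability that the next bit is $1$ (say $0$ if $W_z(u)=0$). Having produced a prefix $u$ of length $i-1$, the function $R^*$ appends $\I[\rho_i<W_z(1\mid u)]$. This gives the first property. The outputs for $z$ and $z'$ first differ at bit $i$ with probability at most
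\[
\sum_{u}W_z(u)\,\big|W_z(1\mid u)-W_{z'}(1\mid u)\big|
\le\sum_u\Big(|W_z(u1)-W_{z'}(u1)|+|W_z(u)-W_{z'}(u)|\Big),
\]
where $u$ ranges over $\bits^{i-1}$. The right side is at most $4\TV(W_z,W_{z'})$, which gives the second property.

Apply Lemma~\ref{lem:inv} with error $d^{-2}$ to $A=Y_i$ and $B=(Z,i,Y_{<i})$, for uniform $i\in[\ell]$. Averaging $d^4$ calls to $\Inv$ estimates $W_Z(1\mid Y_{<i})$ with expected error at most $2d^{-2}$. Let $R$ follow $R^*$ using these estimates. The pair consisting of $Z$ and the first $i-1$ bits of $R^*(Z,\rho)$ is distributed as $(Z,Y_{<i})$ and is independent of $\rho_i$. Summing over the first bit at which $R$ departs from $R^*$ bounds the probability in the third property by $\ell(2d^{-2}+2^{-d})$.
\end{proof}

\subsection{The Private Learner}

We define algorithms $\Gen_0,\dots,\Gen_{M+1}$, where $\Gen_k$ uses $2^k-1$ examples and outputs a transcript of length $k$. The algorithm $\Gen_0$ outputs the empty transcript.

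Given $\Gen_k$, let $(Z,Z')$ be its outputs on two independent samples from $\cD_\theta$, for one $\theta$ drawn from the prior. Let $\Walk_k$ be the algorithm that Lemma~\ref{lem:walk} provides for this pair. Let $R_k^*$ and $R_k$ be given by Lemma~\ref{lem:round}, with $Y$ the endpoint of $\Walk_k(Z)$. Neither $\Walk_k$ nor $R_k$ uses any examples.

The algorithm $\Gen_{k+1}$ runs $\Gen_k$ twice, on fresh examples, to get $z$ and $z'$. It runs $\Walk_k(z)$ to get a path ending at some $w$, and it takes the point $x$ of one more example. It then outputs a uniformly random entry of the list consisting of
\begin{itemize}
\item the transcripts that Lemma~\ref{lem:path} gives for the path,
\item $z\circ x'$ for each point $x'$ of $z'$, and $z'\circ x'$ for each point $x'$ of $z$, and
\item $w\circ x$.
\end{itemize}
This list has at most $3M+3$ entries. The recursion has constant depth, so all these algorithms are efficient. Set
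\[
\gamma=\frac\alpha7,\qquad \tau=\Big(\frac{\gamma}{3M+3}\Big)^{2^M},\qquad J=\Theta\Big(\frac{M+1}{\tau}\log\frac1{\gamma\delta}\Big),
\]
with a sufficiently large constant in $J$. Algorithm~\ref{alg:learner} follows the usual route from stability to privacy~\cite{BLM20,GKM21}.

\begin{algorithm}[ht]
\caption{Private Learner for $\cC$}\label{alg:learner}
\begin{enumerate}
\item Draw shared randomness $\rho$, long enough for each of $R_0,\dots,R_M$.
\item For each of $J$ disjoint batches of $2^M$ examples, choose $k\in\{0,\dots,M\}$ uniformly, run $\Gen_k$ on the batch to get $z$, and record $R_k(z,\rho)$.
\item Apply Lemma~\ref{lem:hist} to the $J$ records. If the result is empty, output the all-$0$ hypothesis.
\item Using fresh examples, apply Lemma~\ref{lem:select} to the hypotheses $h_y$ for the released records $y$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
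The running time and sample size are as claimed. For any fixing of the randomness in Steps~1 and~2, an example affects either a single record or a single input to Step~4. So Algorithm~\ref{alg:learner} is $(1,\delta)$-private on all inputs, no matter how the inverters behave on them.

We turn to accuracy. For an instance $\theta$, let
\[
\xi(\theta)=\sum_{k=0}^M\Big(\Pr\big[z\sim z',\ R_k^*(z,\rho)\ne R_k^*(z',\rho)\big]+2\Pr\big[R_k(z,\rho)\ne R_k^*(z,\rho)\big]\Big),
\]
where $z,z'$ in the $k$th term are independent outputs of $\Gen_k$ on $\cD_\theta$. Lemmas~\ref{lem:walk} and~\ref{lem:round} give $\E[\xi(\theta)]=O(d\cdot d^{-3/2})+o(1)=o(1)$.

Fix $\theta$ such that $\cD_\theta$ is realized by some $c\in\cC_d$. Let $P_k$ be the probability that $\Gen_k$ outputs a transcript valid for $c$, so that $P_0=1$ and $P_{M+1}=0$. Let $k\le M$ be the least index with
\[
(3M+3)P_{k+1}\le\gamma P_k^2 .
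\]
Minimality gives $P_k\ge(\gamma/(3M+3))^{2^k-1}\ge\tau$.

Consider a run of $\Gen_{k+1}$. Its list contains a valid transcript with probability at most $(3M+3)P_{k+1}\le\gamma P_k^2$. If $z$ and $z'$ are valid but incompatible, the second part of the list contains one. If $z$ is valid and $h_w(x)\ne c(x)$, then the first part contains one when $w$ is invalid, and the third part does when $w$ is valid. Therefore
\begin{equation}\label{eq:stall}
\Pr[z\not\sim z'\mid z,z'\text{ valid}]\le\gamma
\qquad\text{and}\qquad
\E[\loss_{\cD_\theta}(h_w)\mid z\text{ valid}]\le\gamma .
\end{equation}
Let $y=R_k(z,\rho)$ and $y'=R_k(z',\rho)$, computed with independent coins. Put $\gamma_\theta=\gamma+\xi(\theta)/\tau^2$. Given $z$, the strings $w$ and $R_k^*(z,\rho)$ have the same law. So~\eqref{eq:stall} implies
\begin{equation}\label{eq:round}
\Pr[y\ne y'\mid z,z'\text{ valid}]\le\gamma_\theta
\qquad\text{and}\qquad
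\E[\loss_{\cD_\theta}(h_y)\mid z\text{ valid}]\le\gamma_\theta .
\end{equation}

Let $y_\rho$ be a most likely value of $y$, given $\rho$ and given that $z$ is valid. Call $\rho$ \emph{good} if this value has conditional probability at least $1/2$. When $\rho$ is not good, two independent copies differ with probability more than $1/2$. Hence~\eqref{eq:round} gives
\[
\Pr[\rho\text{ is not good}]\le2\gamma_\theta
\qquad\text{and}\qquad
\E\big[\I[\rho\text{ is good}]\cdot\loss_{\cD_\theta}(h_{y_\rho})\big]\le2\gamma_\theta .
\]
For good $\rho$, each batch independently records $y_\rho$ with probability at least $\tau/(2M+2)$. By a Chernoff bound and Lemma~\ref{lem:hist}, Step~3 releases $y_\rho$ except with probability $\gamma$. Step~4 adds at most $\gamma$ to the expected loss. The expected loss on $\theta$ is thus at most $4\gamma_\theta+2\gamma$. Averaging over $\theta$, and allowing $o(1)$ for unrealizable instances, gives $6\gamma+o(1)\le\alpha$.
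\end{proof}

\begin{corollary}\label{cor:equiv}
Call a prior \emph{easy with $n$ samples} if some efficient $(1,\frac1{20n})$-private learner using $n$ samples has average loss at most $1/4$ on it for all large $d$. For every $\eta\in(0,1/2)$, the following are equivalent.
\begin{enumerate}
\item Infinitely-often one-way functions exist.
\item Some class with an efficient one-mistake online learner has a prior that is not easy with any $n\le d^{1/2-\eta}$ samples.
\item Some class with an efficient constant-mistake online learner has a prior that is not easy with any constant number of samples.
\end{enumerate}
\end{corollary}

\begin{proof}
Proposition~\ref{prop:online} and Theorem~\ref{thm:lower} show that (1) implies (2), and (2) clearly implies (3). If (1) fails, apply Theorem~\ref{thm:upper} with $\alpha=1/4$. Since $n=O_M(\log(1/\delta))$, a small enough constant $\delta$ satisfies $\delta\le\frac1{20n}$. So (3) fails.
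\end{proof}

\section{Learnability of One-Way Sequences}

\subsection{One-Way Sequences}

Blum's class~\cite{Blum94} is built on the tree of Goldreich, Goldwasser, and Micali~\cite{GGM86}. Let $k=\lfloor\sqrt d\rfloor-1$. Place a seed $s\in\bits^\lambda$ at the root of a binary tree of depth $k$. The two children of a node receive the two halves of $G$ applied to its seed. For a leaf $i\in\bits^k$, let $b_i$ be the last bit of its seed. Let $\sigma_i$ list the seeds at the nodes $i_1\cdots i_{j-1}1$ for all $j$ with $i_j=0$, padded with zeros to $d-k$ bits. The concept $c_s$ accepts $(i,\sigma)$ exactly when $\sigma=\sigma_i$ and $b_i=1$. The class $\ows_d$ consists of these concepts with $\lambda=k$.

In this section $G$ is secure against polynomial-size circuits. Let $\Adv$ denote the best advantage against $G$ of a circuit of size $d^C$, where the constant $C$ is large enough for the learner under discussion. We call $G$ \emph{exponentially secure} if for some constant $a>0$, circuits of size $2^{a\lambda}$ have advantage at most $2^{-a\lambda}$. We use two standard facts.
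\begin{itemize}
\item From $\sigma_i$ one can efficiently \emph{compute forward} to $(\sigma_{i'},b_{i'})$ for any $i'>i$.
\item For a uniform root seed, the bit $b_i$ and the seeds in $\sigma_i$ are jointly distinguishable from uniform with advantage at most $k\Adv$. This follows by a hybrid argument along the path to $i$.
\end{itemize}

\subsection{Privately Learning $\ows_d$}

Since $|\ows_d|\le2^k$, an inefficient pure-private learner needs only $O(\sqrt d)$ samples~\cite{KLNRS11}. An efficient one must also pay for the apparent randomness of $\sigma_i$.

\begin{theorem}\label{thm:ows}
Fix $\alpha\le1/20$ and $\eps>0$. For large $d$, every efficient $(\eps,0)$-private $(\alpha,1/20)$-PAC learner $L$ for $\ows_d$ uses
\[
n=\Omega\Big(\frac{\sqrt d\,\log(1/\nu)}{\alpha\eps}\Big)
\quad\text{samples, where }\ \nu=2k\Adv+2^{-k/2}.
\]
This is always $\omega(\sqrt d\log d)$, and it is $\Omega(d/\alpha\eps)$ if $G$ is exponentially secure.
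\end{theorem}

\begin{proof}
Let $m=\lfloor k/2\rfloor$. For $r\in[m]$, let \emph{block $r$} be the set of leaves below the node $0^{r-1}1$, and let $K_r$ be the seed at that node. Each block has at least $2^{k/2}$ leaves. For $i$ in block $r$, the string $\sigma_i$ consists of $K_1,\dots,K_{r-1}$ and of seeds derived from $K_r$. Let $\cD_K$ choose a uniform block and a uniform leaf $i$ in it, and output $((i,\sigma_i),b_i)$.

Form a sample $S$ by drawing each entry from $\cD_K$ with probability $20\alpha$, and otherwise using $(1^d,0)$, which is consistent with every concept. When $K$ comes from a uniform root seed, accuracy gives $\E[\loss_{\cD_K}(L(S))]\le1/10$. From now on let $K_1,\dots,K_m$ be independent and uniform. By pseudorandomness, the expected loss is still at most $1/10+o(1)$.

Two applications of Markov's inequality show that with probability at least $1/4$, we have $\loss_{\cD_K}(L(S))\le1/6$ and $S$ differs from $S_0=(1^d,0)^n$ in at most $200\alpha n$ entries. Applying privacy once for each such entry,
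\begin{equation}\label{eq:pack}
\Pr\big[\loss_{\cD_K}(L(S_0))\le1/6\big]\ge\tfrac14e^{-200\alpha\eps n}.
\end{equation}

The hypothesis $L(S_0)$ has polynomial size and is independent of $K$, so fix it to be $h$. Let $e_r$ be its error rate on block $r$, which depends only on $K_1,\dots,K_r$. Fix $K_1,\dots,K_{r-1}$, and put $\chi_i=(-1)^{h(i,\sigma_i)+b_i}$. For $i<i'$ in block $r$, computing forward expresses $\chi_i\chi_{i'}$ as $(-1)^{b_i}$ times an efficient function of $\sigma_i$. The second fact above, applied to the subtree with root seed $K_r$, gives $\E[\chi_i\chi_{i'}]\le2k\Adv$. Averaging over all pairs $i,i'$ in the block, we obtain $\E[(1-2e_r)^2]\le\nu$. Therefore
\[
\Pr[e_r\le1/3\mid K_1,\dots,K_{r-1}]\le9\nu .
\]
If $\loss_{\cD_K}(h)\le1/6$, then $e_r\le1/3$ for at least half of the blocks. A union bound over sets of blocks shows that this has probability at most $2^m(9\nu)^{m/2}=(36\nu)^{m/2}$. Comparing with~\eqref{eq:pack} proves the bound. Finally, $\nu$ is negligible in $d$, and $\nu=2^{-\Omega(\sqrt d)}$ under exponential security.
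\end{proof}

The July 2020 arXiv version of~\cite{Bun20} states an efficient upper bound of $O((\sqrt d+\log(1/\beta))/\alpha\eps)$. The discrepancy comes from its most-frequent-item step, which selects a string of about $d$ bits rather than $k$ bits. We next give a version of that learner with this cost made explicit. For a set $I$ of leaves, the \emph{restriction to $I$} makes every concept $0$ on indices outside $I$.

\begin{proposition}[After~\cite{Bun20}]\label{prop:pure}
Suppose the elements of $I$ can be efficiently recognized and converted to and from their ranks, and that the unpadded $\sigma_i$ has at most $\ell$ bits for all $i\in I$. For $\eps\le1$, the restriction to $I$ has an efficient $(\eps,0)$-private $(\alpha,\beta)$-PAC learner using $n=O((\log|I|+\ell+\log(1/\beta))/\alpha\eps)$ samples.
\end{proposition}

\begin{proof}
Ignore examples with index outside $I$. Let $n_{<i}$ and $n_{\le i}$ count the positive examples with index below $i$ and at most $i$, and set $n_{\le\infty}=n$. We use Lemma~\ref{lem:em} twice, each time with parameters $\eps/2$ and $\beta/3$.

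First select $i^*\in I\cup\{\infty\}$ using the score $\min\{n_{\le i}-\alpha n/4,\ \alpha n/4-n_{<i}\}$. The first $i$ with $n_{\le i}\ge\alpha n/4$ has nonnegative score. So, except with probability $\beta/3$, we have $n_{\le i^*}\ge\alpha n/8$ and $n_{<i^*}\le3\alpha n/8$. If $i^*=\infty$, output the all-$0$ hypothesis.

Otherwise each positive example with index at most $i^*$ votes for the pair $(\sigma,b)\in\bits^{\ell+1}$ that it implies for leaf $i^*$, computing forward if necessary. Select a pair using its number of votes as the score. On realizable data the votes are unanimous, so we obtain $(\sigma_{i^*},b_{i^*})$ except with probability $\beta/3$. Output the hypothesis that is $0$ below $i^*$ and uses this pair to evaluate the concept elsewhere. Each score is constant on $O(n)$ known intervals that cover its domain, so both selections are efficient.

The hypothesis errs exactly on the positive points with index below $i^*$. These error sets are nested. A Chernoff bound for the smallest one of mass above $\alpha$ shows that, except with probability $\beta/3$, it contains more than $3\alpha n/8$ sample points. Hence the loss is at most $\alpha$.
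\end{proof}

Taking $I=\bits^k$ gives $O(d/\alpha\eps)$ samples for constant $\beta$. This matches Theorem~\ref{thm:ows} under exponential security.

\subsection{Comparison to~\cite{GHM19}}

As observed in~\cite{Bun20}, the reduction of~\cite{GHM19} turns an efficient pure-private learner with $O(\log d)$ samples into an efficient no-regret learner. Keeping only the leaves with short strings $\sigma_i$ shows that this range cannot be extended.

\begin{proposition}\label{prop:threshold}
Suppose an exponentially secure generator exists, and let $m(d)=\omega(\log d)$ be efficiently computable. There is a class with an efficient pure-private PAC learner using $O(m(d))$ samples for fixed $\alpha,\beta,\eps$. For every polynomial $T$, any randomized online learner for it that uses polynomial time per round can be forced to make $(1/2-o(1))T(d)$ expected mistakes in $T(d)$ rounds.
\end{proposition}

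\begin{proof}
Let $r=\lfloor\min\{\sqrt{m/\log d},\log d\}\rfloor$, which tends to infinity. Use seeds of length $\lambda=r\lceil\log d\rceil$, and restrict to the set $I$ of leaves with exactly $r$ zeros. Then $\log|I|\le r\log k$ and $\ell=r\lambda=O(m)$, so Proposition~\ref{prop:pure} gives the private learner.

We have $|I|=\binom kr=d^{\omega(1)}$, and exponential security gives $\Adv=d^{-\omega(1)}$. Choose a uniform root seed and present the examples $(i,\sigma_i)$ for $i\in I$ in decreasing order. In each of the first $T$ rounds, the entire labeled history can be computed forward from the current example. So the learner predicts $b_i$ correctly with probability at most $1/2+k\Adv$.
\end{proof}

\section{Conclusion}

We have shown that one-way functions are exactly what prevents an efficient average-case conversion from constant mistake bounds to constant private sample complexity. Three questions remain.

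\paragraph{Larger gaps.} Can one-way functions alone force more than $\sqrt d$ samples for a one-mistake class? Key rings cannot, since a learner may release the board and then take a noisy majority vote at every position.

\paragraph{Growing mistake bounds.} The sample size in Theorem~\ref{thm:upper} is doubly exponential in $M$, and its nested use of inversion is efficient only for constant $M$. Is there an efficient learner with $\poly(M)$ samples when one-way functions do not exist?

\paragraph{Worst-case accuracy.} The learner in Theorem~\ref{thm:upper} is private on all inputs, but we prove accuracy only on average over a prior. We do not know whether a lower bound against worst-case PAC learners, for a one-mistake class, can be based on $\mathsf{NP}\not\subseteq\mathsf{BPP}$.

\begin{thebibliography}{KLNRS11}
\small

\bibitem[ALMM19]{ALMM19} N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran. Private PAC learning implies finite Littlestone dimension. \emph{STOC}, 2019.

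\bibitem[BCD24]{BCD24} M.~Bun, A.~Cohen, and R.~Desai. Private PAC learning may be harder than online learning. \emph{ALT}, 2024.

\bibitem[BDKY15]{BDKY15} I.~Benjamini, H.~Duminil-Copin, G.~Kozma, and A.~Yadin. Disorder, entropy and harmonic functions. \emph{Annals of Probability}, 2015.

\bibitem[BGH$^+$23]{BGH23} M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, and J.~Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. \emph{STOC}, 2023.

\bibitem[BKN10]{BKN10} A.~Beimel, S.~Kasiviswanathan, and K.~Nissim. Bounds on the sample complexity for private learning and private data release. \emph{TCC}, 2010.

\bibitem[BLM20]{BLM20} M.~Bun, R.~Livni, and S.~Moran. An equivalence between private classification and online prediction. \emph{FOCS}, 2020.

\bibitem[Blu94]{Blum94} A.~Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. \emph{SIAM Journal on Computing}, 1994.

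\bibitem[BN08]{BN08} D.~Boneh and M.~Naor. Traitor tracing with constant size ciphertext. \emph{CCS}, 2008.

\bibitem[BNS16]{BNS16} M.~Bun, K.~Nissim, and U.~Stemmer. Simultaneous private learning of multiple concepts. \emph{ITCS}, 2016.

\bibitem[Bun20]{Bun20} M.~Bun. A computational separation between private learning and online learning. \emph{NeurIPS}, 2020. arXiv:2007.05665.

\bibitem[BUV14]{BUV14} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.

\bibitem[BV18]{BV18} V.~Balcer and S.~Vadhan. Differential privacy on finite computers. \emph{ITCS}, 2018.

\bibitem[BZ16]{BZ16} M.~Bun and M.~Zhandry. Order-revealing encryption and the hardness of private learning. \emph{TCC}, 2016.

\bibitem[DMNS06]{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.

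\bibitem[GGM86]{GGM86} O.~Goldreich, S.~Goldwasser, and S.~Micali. How to construct random functions. \emph{Journal of the ACM}, 1986.

\bibitem[GHM19]{GHM19} A.~Gonen, E.~Hazan, and S.~Moran. Private learning implies online learning: An efficient reduction. \emph{NeurIPS}, 2019.

\bibitem[GKM21]{GKM21} B.~Ghazi, R.~Kumar, and P.~Manurangsi. User-level private learning via correlated sampling. \emph{NeurIPS}, 2021.

\bibitem[HILL99]{HILL99} J.~H{\aa}stad, R.~Impagliazzo, L.~Levin, and M.~Luby. A pseudorandom generator from any one-way function. \emph{SIAM Journal on Computing}, 1999.

\bibitem[IL89]{IL89} R.~Impagliazzo and M.~Luby. One-way functions are essential for complexity based cryptography. \emph{FOCS}, 1989.

\bibitem[KLN$^+$11]{KLNRS11} S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? \emph{SIAM Journal on Computing}, 2011.

\bibitem[KV83]{KV83} V.~Kaimanovich and A.~Vershik. Random walks on discrete groups: Boundary and entropy. \emph{Annals of Probability}, 1983.

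\bibitem[Lit87]{Lit87} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{FOCS}, 1987.

\bibitem[MT07]{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.

\bibitem[MY26]{MY26} S.~Moran and C.~Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.

\bibitem[Tar03]{Tardos03} G.~Tardos. Optimal probabilistic fingerprint codes. \emph{STOC}, 2003.

\bibitem[Ull13]{Ullman13} J.~Ullman. Answering $n^{2+o(1)}$ counting queries with differential privacy is hard. \emph{STOC}, 2013.

\end{thebibliography}
\end{document}
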